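# Second-Order Stochastic Optimization with Smoothness Only at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Newton methods such as LiSSA are fast near the optimum, but they get there with a first-order method, whose cost is set by worst-case smoothness. We give an algorithm for generalized linear models that needs no warm start and accepts arbitrary convex losses. With $m$ examples in dimension $d$, it converges linearly at a cost per step almost linear in $(m+\sqrt{\kappa_\star d})d$. The condition number $\kappa_\star$ depends on the losses only through their average second difference at the optimum. As consequences, logistic regression is governed by the Hessian at its solution, and a separating hyperplane for data of margin $\gamma$ can be found in time almost linear in $md+d^{3/2}/\gamma$.

## 1 Introduction

Variance reduction and acceleration minimize a sum of $m$ smooth losses with condition number $\kappa$ in time $\tilde O((m+\sqrt{\kappa m})d)$ per halving of the error. Here $\kappa$ charges for the largest curvature that a loss has anywhere, even if few examples see that curvature at the solution.

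Second-order methods can exploit local curvature. The main theorem of Agarwal, Bullins and Hazan [ABH17, Theorem 3.3] shows that their algorithm LiSSA halves the distance to the optimum of a generalized linear model (GLM) in time $\tilde O((m+\kappa^3)d)$. Their variant LiSSA-Sample replaces $\kappa^3$ by $\sqrt{\kappa d}$. Both need smooth losses, a Lipschitz Hessian and a warm start. Their condition numbers are refinements of $\kappa$, but remain maxima over the whole space.

We remove these requirements. The problem is to minimize
$$f(x)=\frac1m\sum_{i=1}^m\ell_i(a_i^\top x)+\frac\lambda2\|x\|^2,\qquad \|a_i\|=1,$$
where each $\ell_i:\mathbb R\to\mathbb R$ is convex. Let $x^*$ be a minimizer, $t_i^*=a_i^\top x^*$, and
$$\omega(\theta)=\frac1m\sum_{i=1}^m\big[\ell_i(t_i^*+\theta)+\ell_i(t_i^*-\theta)-2\ell_i(t_i^*)\big].$$
Let $R$ bound the initial distance to $x^*$. In informal statements, $\hat O$ hides logarithms and an arbitrarily small power of the displayed parameters.

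**Theorem 1.1 (Informal).** *Suppose $\omega(\theta)\le\kappa_\star\lambda\theta^2$ for all $\theta\le R/\sqrt{\kappa_\star}$. The algorithm ColdStart produces points with $\|x_t-x^*\|\le2^{-t}R$, each in time*
$$\hat O\big((m+\sqrt{\kappa_\star d})\,d\big).$$

For smooth losses one may always take $\kappa_\star=\kappa$, but $\kappa_\star$ can be smaller by an unbounded factor. For logistic regression it is at most $\operatorname{tr}\nabla^2f(x^*)/\lambda$, up to a logarithm. On data of margin $\gamma$ it is $\tilde O(\gamma^{-2})$ for every $\lambda$, whereas $\kappa$ grows as $1/\lambda$. For Poisson regression $\kappa$ is infinite and $\kappa_\star$ is finite.

Theorem 1.1 follows from a statement that assumes neither smoothness nor strong convexity.

**Theorem 1.2 (Informal).** *For $\theta\le R$ and $\varepsilon\ge\omega(\theta)$, ColdStart finds $x$ with $f(x)-f(x^*)=O(\varepsilon)$ in time $\hat O(md+d^{3/2}R/\theta)$.*

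The formal versions are Theorem 3.1 and Corollary 3.2.

### 1.1 Overview of Techniques

*Curvature from function values*: Convolving $|t|$ with a Laplace kernel of width $b$ raises it by exactly $b^2$ times the second derivative of the result. Hence the trace of the smoothed Hessian is at most the excess of the smoothed objective over $f(x^*)$, divided by $b^2$. This turns information at the optimum into a bound on an entire sublevel set. The bound is on total curvature only. Which examples carry it is unknown and changes along the way.

*Nested proximal steps*: We split a problem into about $\beta$ proximal problems, each $\beta^2$ times more strongly regularized in all directions but one. The exceptional direction provides acceleration. Every subproblem starts at the current point, so their initial errors telescope. For self-concordant losses, the initial error bounds the number of examples whose curvature changes. Each depth of the recursion therefore updates about $m$ curvatures in total.

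*Sampled Hessians*: All other examples contribute to the gradient through a sampled Hessian. The sampling error can be written as a perturbation that is small on every example. We absorb it into a dual certificate, which exists only in the analysis.

### 1.2 Comparison with Related Work

| Algorithm | Time per halving | Losses | Start |
|---|---|---|---|
| Catalyst, Katyusha [LMH15, All17] | $(m+\sqrt{\kappa m})d$ | smooth | any |
| LiSSA [ABH17] | $(m+\kappa^3)d$ | smooth, Lipschitz Hessian | warm |
| LiSSA-Sample [ABH17] | $(m+\sqrt{\kappa d})d$ | smooth, Lipschitz Hessian | warm |
| Leverage sampling [AKK+20] | $(m+\sqrt{\kappa d})d$ | $\ell_i''=\Theta(1)$ | any |
| Corollary 3.2 | $(m+\sqrt{\kappa_\star d})d$ | convex | any |

*Table 1: Running times on dense data, without logarithms. The last row also omits a factor $(m\kappa_\star)^\eta$.*

*First-Order Methods*: The rate $\sqrt{\kappa m}$ is optimal for black-box components in high dimension [WS16]. For black-box functions, a quadratic upper bound at the minimizer alone does not permit acceleration [GTD22]. Neither restriction applies here, since we use the vectors $a_i$ directly. Smoothing by convolution is standard [DBW12]. Our proximal step adapts accelerated proximal reductions [FGKS15, LMH15] and acceleration by line search [NGGD21].

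*Second-Order Methods*: The closest results are [ABH17] and [AKK+20]. The latter leaves broader classes of losses open. For losses with $|\ell'''|\le M\ell''$ [Bac10], the global methods of [MBR19, CJJ+20] solve a number of linear systems polynomial in $MR$, each using a pass over the data. Sparsification [JLLS24] needs approximate symmetry and growth conditions. For least squares, the recursive solver of [DS25] has a finer dependence on the spectrum than ours. Our recursion is a nonlinear relative of theirs.

*Interior Point Methods*: Given barriers for the losses, the problem can be solved in time $\tilde O(md+d^6\sqrt m)$ [LPT+25], or in roughly the time to multiply $m\times m$ matrices [LSZ19]. Linear programs take $\tilde O(md+d^{5/2})$ [BLL+21], and our bound is below this whenever $\kappa_\star\ll d^2$ and $m\ll d^{3/2}$. Lazy curvature updates, heavy hitters, and sampling by leverage plus squared displacement come from [BLSS20, BLL+21]. A sampler like that of Lemma 4.5 also appears in [JKZ26].

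### 1.3 Discussion

The result is for GLMs, while the theorem of [ABH17] also covers general components. Our bound has $md$ rather than the number of nonzero entries, so earlier methods can be faster on sparse data. It also has a small polynomial overhead and large constants. We work in exact arithmetic and make no claim about practical performance.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 presents ColdStart and proves the main theorem from a solver for self-concordant problems. Section 4 builds that solver. Two sampling lemmas are proved in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^\top Hx$, $B_i$ for the $i$th row of $B$, and $f^*=f(x^*)$. Fix a constant $\eta\in(0,1)$, on which hidden constants may depend. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, the displayed parameters and $1/\delta$. "With high probability" means that the failure probability is small enough for a union bound over the whole run to give $\delta$.

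### 2.1 Definition of Condition Numbers

**Definition 2.1.** Let $\mu>0$ satisfy $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ whenever $\|x-x^*\|\le R$. A *condition number at the optimum* is any $\kappa_\star\ge1$ with
$$\omega(\theta)\le\kappa_\star\mu\theta^2\qquad\text{for }0<\theta\le R/\sqrt{\kappa_\star}.$$

If $\lambda>0$, we may take $\mu=\lambda$. If every loss is $1$-smooth and $f$ is $(1/\kappa)$-strongly convex with $\kappa\ge1$, as in the analysis of LiSSA, then $\kappa_\star=\kappa$ is valid for every $R$.

*Assumptions*: The normalization $\|a_i\|=1$ loses nothing, since the norm can be moved into $\ell_i$. Evaluating a loss takes unit time. So do arithmetic, elementary functions, and Gaussian and Poisson sampling.

*Matrix Concentration*: The following is the matrix Bernstein inequality [Tro12], with Poisson variables obtained as limits of binomial ones.

**Theorem 2.2.** *Let $n_i\sim\mathrm{Poisson}(\pi_i)$ be independent. Let $Y_i$ be symmetric $d\times d$ matrices with $\|Y_i\|\le\pi_i/\Gamma$ and $\|\sum_iY_i^2/\pi_i\|\le1/\Gamma$. For $\alpha\le1$,*
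$$\Pr\Big(\Big\|\sum_i(n_i/\pi_i-1)Y_i\Big\|\ge\alpha\Big)\le2d\,e^{-\alpha^2\Gamma/4}.$$

*Accelerated SVRG*: We use Katyusha with importance sampling [All17] only for ridge regression.

**Theorem 2.3.** *For $Y\in\mathbb R^{k\times d}$ and $\rho>0$, a system in $Y^\top Y+\rho I$ can be solved to relative error $\xi$, with high probability, in time $\tilde O\big(d(1+k+\sqrt{k\|Y\|_F^2/\rho})\log(1/\xi)\big)$.*

## 3 ColdStart: Optimization without a Warm Start

### 3.1 Models of the Objective

The inputs are $x_0$, $R\ge\|x_0-x^*\|$, $\theta\in(0,R]$ and $\varepsilon>0$. Translate so that $x_0=0$, shifting the losses and the regularizer accordingly.

Let $g_i^-$ and $g_i^+$ be the slopes of the chords of $\ell_i$ on $[-7R,-6R]$ and $[6R,7R]$. Outside $[-6R,6R]$, continue $\ell_i$ linearly with these slopes. This preserves convexity and the values of $f$ on the ball of radius $6R$. It therefore preserves $x^*$, $f^*$ and $\omega(\theta)$. Put $G=\max_i(g_i^+-g_i^-)$.

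The *levels* are $\varepsilon,\frac43\varepsilon,(\frac43)^2\varepsilon,\dots,s_0$, where $s_0$ is the first that is at least $GR+\lambda R^2$. For a large absolute constant $C_0$, set
$$L=\Big\lceil C_0\ln\frac{2mRs_0}{\theta\varepsilon}\Big\rceil,\qquad b=\frac\theta{4L},\qquad n=m(2L+3).$$

*Piecewise linear model*: This step is in the spirit of [HS90]. Given $\bar x$, let $\bar\ell_i$ interpolate $\ell_i$ linearly at $a_i^\top\bar x$ and at the points $a_i^\top\bar x\pm2^{-l}4R$ for $0\le l\le L$. Beyond them, use the slopes $g_i^\pm$. Then $\bar\ell_i\ge\ell_i$ and $\bar\ell_i$ is convex.

Let $F$ be $f$ with $\bar\ell_i$ in place of $\ell_i$. It is the regularizer plus an affine function plus $\sum_kc_k|t_k(x)|$. Here each $t_k(x)$ is some $a_i^\top x$ minus a grid point. There are at most $n$ terms, with $c_k>0$ and $\sum_kc_k\le G/2$.

*Smooth model*: For a level $s$, put $\nu=s/(nL)$, $b_k=\max\{b,\nu/c_k\}$, and
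$$\psi_k(t)=c_k|t|+(c_kb_k-\nu)e^{-|t|/b_k}-\nu\ln(1+|t|/b_k).$$
Both one-sided derivatives vanish at $0$, so $\psi_k$ is $C^2$, with
$$\psi_k''(t)=\frac{c_kb_k-\nu}{b_k^2}e^{-|t|/b_k}+\frac{\nu}{(b_k+|t|)^2}.\tag{1}$$
Define $P_s$ by replacing each $c_k|t_k(x)|$ in $F$ with $\psi_k(t_k(x))$ and adding $s\|x\|^2/R^2$.

### 3.2 Algorithm

**Algorithm 1: ColdStart$(x_0,R,\theta,\varepsilon)$**

1. Set $\bar x=0$.
2. For each level $s'$ in decreasing order:
   - Build $F$ around $\bar x$ and set $x=0$.
   - For each level $s\ge s'$ in decreasing order, update $x$ by running the solver of Theorem 4.1 on $P_s$ from $x$.
   - Set $\bar x=x$.
3. Return $\bar x$.

### 3.3 Main Theorem

**Theorem 3.1.** *Let the losses be convex, $\lambda\ge0$, $\|x_0-x^*\|\le R$, $0<\theta\le R$, and $\varepsilon\ge\omega(\theta)$ with $\varepsilon>0$. With probability $1-\delta$, Algorithm 1 returns $x$ with $f(x)-f^*\le18\varepsilon$ in time*
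$$\tilde O\Big((mR/\theta)^\eta\big(m+\sqrt d\,R/\theta\big)d\Big).$$
*Here $\tilde O$ also hides powers of $\log(2+(GR+\lambda R^2)/\varepsilon)$.*

**Corollary 3.2.** *Given $R,\mu,\kappa_\star$ as in Definition 2.1, repeated use of Algorithm 1 produces points with $\|x_t-x^*\|\le2^{-t}R$. Each step succeeds with probability $1-\delta$ and takes time $\tilde O\big((m\kappa_\star)^\eta(m+\sqrt{\kappa_\star d})d\big)$.*

*Proof.* Apply Theorem 3.1 at $x_t$ with radius $r=2^{-t}R$, $\theta=r/(13\sqrt{\kappa_\star})$ and $\varepsilon=\mu r^2/169$. The error is below $\mu r^2/8$. By the growth condition and convexity, every point at distance at least $r/2$ has error at least $\mu r^2/8$. ∎

For smooth losses, the ratio inside the extra logarithm is $O(\kappa)$ at every step. The total time then has a single logarithm of the final accuracy.

To prove the theorem, define
$$\Sigma(x)=\sum_kc_kb\,e^{-|t_k(x)|/b},\qquad V_s(x)=f(x)-f^*+\frac{s\|x\|^2}{R^2},\qquad U_s=V_s+(F-f)+\Sigma .$$
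The three summands of $U_s$ are nonnegative.

**Lemma 3.3.** *If $V_s(\bar x)\le24s$, then for all $x$:*

1. $U_s((\bar x+x^*)/2)\le15s$.
2. $U_s(x)-s-s\|x\|/(LR)\le P_s(x)-f^*\le U_s(x)$.
3. $\sum_k\psi_k''(t_k(x))\le(U_s(x)+s)/b^2$.
4. *Each $(\nu/\psi_k'')^{1/2}$ is $L$-Lipschitz.*

*Proof of Theorem 3.1.* We show that $V_{s'}(\bar x)\le24s'$ before each outer iteration, and that $U_s(x)\le24s$ before each inner one. The first bound gives $\|\bar x\|\le5R$, and $V_s(\bar x)\le24s$ for all $s\ge s'$. So Lemma 3.3 applies throughout the inner loop.

The subgradients of each loss vary by at most $G$, so $f(0)-f^*\le GR+\lambda R^2/2\le s_0$. Also $F(0)-f(0)\le G\|\bar x\|$ and $\Sigma\le GR$. Thus both loops start correctly.

Consider an inner iteration starting at $x$. Since $U_s\ge s\|\cdot\|^2/R^2$, part 2 gives
$$P_s-f^*\ge\tfrac12U_s-2s.\tag{2}$$
Hence $P_s(x)-\min P_s\le26s$. Rescale by setting
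$$P(z)=\frac{L^2}\nu\big(P_s(x+hz)-P_s(x)\big),\qquad h^2=\frac{\nu}{L^2(\lambda+2s/R^2)}.$$
By part 4, this is an instance in the sense of Section 4, with losses $\phi_k=L^2\psi_k/\nu$ and rows of norm $h$. Its initial error is at most $E=26nL^3$. By part 3 and (2), with $x'=x+hz$,
$$h^2\sum_k\phi_k''(t_k(x'))\le\frac{R^2}{2sb^2}\big(U_s(x')+s\big)\le\frac{27R^2}{b^2}\Big(1+\frac{\max\{P(z),0\}}E\Big).$$
So Theorem 4.1 applies with $K=27R^2/b^2$. It returns $x'$ with $P_s(x')\le\min P_s+s$.

Parts 1 and 2 give $P_s(x')-f^*\le16s$. Then (2) gives $\|x'\|\le6R\le LR$, and part 2 gives $U_s(x')\le18s$. The next level is $3s/4$ and $V_s\le U_s$, so both invariants persist.

At the end, $V_\varepsilon(\bar x)\le18\varepsilon$. In particular, $\bar x$ lies in the ball where $f$ was not modified. There are $O(L^2)$ calls to the solver, each within the stated time. ∎

*Proof of Lemma 3.3.* (1) Write $\bar t=a_i^\top\bar x$. For $|h|\le7R$ we claim that
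$$\bar\ell_i(\bar t+h/2)\le\tfrac12\ell_i(\bar t)+\tfrac12\ell_i(\bar t+h)+\varepsilon.\tag{3}$$
If $|h|/2\ge2^{-L}4R$, the two grid points around $\bar t+h/2$ lie between $\bar t$ and $\bar t+h$. Their chord then lies below the chord of that larger interval. Otherwise the interpolation error is at most $2^{-L}4RG\le\varepsilon$. This proves (3).

Considering $|t|\le\theta/4$ and $|t|>\theta/4$ separately gives
$$|t|+be^{-|t|/b}\le\tfrac12\big(|t+\theta/2|+|t-\theta/2|\big)+be^{-L}.$$
So at $z=(\bar x+x^*)/2$, the value $F(z)+\Sigma(z)$ is at most $\varepsilon$ plus the regularizer plus the average of $\bar\ell_i(a_i^\top z\pm\theta/2)$ over $i$ and both signs. Apply (3) with $h=t_i^*-\bar t\pm\theta$, and use convexity of the quadratic terms:
$$U_s(z)\le\tfrac12V_s(\bar x)+\tfrac12V_s(x^*)+\tfrac14\omega(\theta)+2\varepsilon\le15s .$$

(2) If $b_k>b$, then $c_kb<\nu$ and the exponential term of $\psi_k$ vanishes. In this case, and also when $b_k=b$,
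$$0\le c_k|t|+c_kbe^{-|t|/b}-\psi_k(t)\le\nu\big(1+\ln(1+|t|/b)\big).$$
Since $|t_k(x)|\le\|x\|+9R$, the right side is at most $\nu(L+\|x\|/R)$. Sum over $k$.

(3) By (1), $b^2\psi_k''(t)\le c_kbe^{-|t|/b}+\nu$. Sum over $k$ and use $\Sigma\le U_s$.

(4) With $\xi=|t|/b_k$, write $\psi_k''=\nu b_k^{-2}p(\xi)$, where $p(\xi)=ae^{-\xi}+(1+\xi)^{-2}$ and $0\le a\le c_kb/\nu\le e^{L/2}$. The derivative of $(\nu/\psi_k'')^{1/2}$ has absolute value
$$\frac{|p'|}{2p^{3/2}}\le1+\tfrac12\min\{1+\xi,\;ae^{-\xi}(1+\xi)^3\}\le L .$$
The last step uses the first term of the minimum for $\xi\le L$ and the second for $\xi>L$. ∎

### 3.4 Consequences for Standard Losses

For twice differentiable losses and $\lambda>0$, let
$$\kappa_0=1+\frac1{\lambda m}\sum_i\ell_i''(t_i^*)\le\frac{\operatorname{tr}\nabla^2f(x^*)}\lambda .$$

**Corollary 3.4.** *Corollary 3.2 holds with $\mu=\lambda$ and the following values.*

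1. *If each $\ell_i''$ is $M$-Lipschitz, $\kappa_\star=\max\{2\kappa_0,(MR/\lambda)^{2/3}\}$.*
2. *If $|\ell_i'''|\le M\ell_i''$, as for logistic, exponential and Poisson losses, $\kappa_\star=\max\{3\kappa_0,M^2R^2\}$.*
3. *For $\ell_i(t)=\ln(1+e^{-t})$ and $x_0=0$, $\kappa_\star=O(\kappa_0T_0)$, where $T_0=2\ln(2+1/\lambda)$. If a unit vector $v$ has $a_i^\top v\ge\gamma>0$ for all $i$, then $\kappa_0\le2+T_0^2/\gamma^2$.*

*Proof.* In the first two cases, $\omega(\theta)$ is at most $(\lambda\kappa_0+M\theta/3)\theta^2$ and $e^{M\theta}\lambda\kappa_0\theta^2$ respectively.

In the third, stationarity gives $\lambda\|x^*\|^2=\frac1m\sum_it_i^*/(1+e^{t_i^*})$. A term is at most $2T_0\ell_i''(t_i^*)$ if $t_i^*\le T_0$, and at most $\lambda$ otherwise. So case 2 applies with $M=1$ and $R^2=2T_0\kappa_0+1$. Finally, $\ell_i''\le\ell_i$ and $f^*\le f(T_0v/\gamma)\le\lambda+\lambda T_0^2/(2\gamma^2)$. ∎

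**Corollary 3.5.** *Let $\ell_i(t)=\max\{0,1-t\}$.*

1. *Suppose that for every $\theta$, at most a fraction $p_0+p_1\theta$ of the examples have $|t_i^*-1|<\theta$. Then error $O(\varepsilon)$ is reached in time $\hat O\big(md+d^{3/2}(1+Rp_0/\varepsilon+R\sqrt{p_1/\varepsilon})\big)$.*
2. *If the data have margin $\gamma$, an $x$ with all $a_i^\top x>0$ is found in time $\hat O(md+d^{3/2}/\gamma)$.*

*Proof.* In the first case, $\omega(\theta)\le p_0\theta+p_1\theta^2$. In the second, take $\lambda=0$, $x^*=2v/\gamma$, $\theta=1$ and $\varepsilon=1/(20m)$. Then $\omega(1)=0$, and the output has $f(x)<1/m$. ∎

Earlier bounds for the second problem include:

- $(m+d)/\gamma^2$ [CHW12];
- $md+\sqrt{md(m+d)}/\gamma$ [CJST19];
- $md+m(d/\gamma)^{2/3}+d/\gamma^2$ [CJJS24];
- $md+d^{5/2}$ [BLL+21].

At $m=d^{5/4}$ and $\gamma=d^{-3/4}$, each is at least $d^{5/2}$, while ours is almost linear in the input size $d^{9/4}$.

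## 4 A Fast Solver for Self-Concordant Losses

Let $\Phi(u)=\sum_{i=1}^n\phi_i(u_i)$, where $\phi_i''>0$ and $(\phi_i'')^{-1/2}$ is $1$-Lipschitz. An *instance* $(B,u,g)$ is the function
$$P(x)=\Phi(u+Bx)-\Phi(u)+\langle g-B^\top\nabla\Phi(u),x\rangle+\tfrac12\|x\|^2 .$$
Thus $P(0)=0$ and $\nabla P(0)=g$. Its *energy* is its initial error $\mathcal E=-\min P$.

**Theorem 4.1.** *Let $E,K\ge1$ be given. Suppose $(A,u,g)$ has energy at most $E$ and, for all $x$,*
$$\sum_i\phi_i''(u_i+A_ix)\|A_i\|^2\le K\big(1+\max\{P(x),0\}/E\big).\tag{4}$$
*With high probability, we can find $x$ with $P(x)\le\min P+E/100$ in time $\tilde O\big(N^\eta d(n+E+\sqrt{dK})\big)$, where $N=n+E+K$.*

### 4.1 Preliminaries for the Solver

Let $D(u,y)=\Phi(u)+\Phi^*(y)-\langle u,y\rangle\ge0$, where $\Phi^*$ is the convex conjugate. Define
$$\operatorname{res}(x,y)=x+g+B^\top(y-\nabla\Phi(u)),\qquad\operatorname{Gap}(x,y)=D(u+Bx,y)+\tfrac12\|\operatorname{res}(x,y)\|^2 .$$
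Expanding shows that $\operatorname{Gap}(x,y)-P(x)$ does not depend on $x$. Hence
$$\operatorname{Gap}(x,y)=P(x)-\min P+\operatorname{def}(y),\qquad\operatorname{def}(y)\ge0.\tag{5}$$
The deficiency $\operatorname{def}(y)$ vanishes at the dual optimum $y^*=\nabla\Phi(u+B\arg\min P)$.

**Fact 4.2.** *Let $w=\phi_i''(t)$ and $a\le1/4$. Then $\phi_i''=(1\pm O(a))w$ within distance $a/\sqrt w$ of $t$, and $(\phi_i^*)''=(1\pm O(a))/w$ within distance $a\sqrt w$ of $\phi_i'(t)$.*

*Proof.* The first claim is the Lipschitz condition. With $r=w^{-1/2}$, that condition also gives $|\phi_i'(t+h)-\phi_i'(t)|\ge|h|/(r(r+|h|))$. So every $y$ in the second range equals $\phi_i'(t+h)$ for some $|h|\le2ar$, and $(\phi_i^*)''(y)=1/\phi_i''(t+h)$. ∎

**Fact 4.3.** *For all $x$, $\;\|x\|^2+\sum_i\min\{1,\phi_i''(u_i)(B_ix)^2\}=O(P(x)+2\mathcal E)$.*

*Proof.* We have $P(x)+P(0)-2P(x/2)\le P(x)+2\mathcal E$. The quadratic term contributes $\|x\|^2/4$ to the left side. With $h=B_ix$ and $r=\phi_i''(u_i)^{-1/2}$, row $i$ contributes at least $\int_0^{|h|/2}\xi(r+\xi)^{-2}d\xi=\Omega(\min\{1,h^2/r^2\})$. ∎

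The next lemma handles inexact gradients.

**Lemma 4.4.** *Let hats refer to the instance $(B,u,g+B^\top\zeta+e)$. Let $0<\chi\le1/10$ and $\|e\|^2\le\varsigma$. Suppose $y^\circ$ satisfies*
$$\Phi^*(y^\circ+a\zeta)+\Phi^*(y^\circ-a\zeta)-2\Phi^*(y^\circ)\le a^2\varsigma\qquad\text{for }|a|\le2/\chi .$$
*Put $\xi=\chi\operatorname{def}(y^\circ)+\varsigma/\chi$. Then $\hat{\mathcal E}=O(\mathcal E+\xi)$. Moreover, for all $x,y$, the point $y'=(y+\zeta+\chi y^\circ)/(1+\chi)$ satisfies*
$$\operatorname{Gap}(x,y')=O\big(\widehat{\operatorname{Gap}}(x,y)+\xi\big).$$

*Proof.* Since $D\ge0$, the hypothesis gives $D(\cdot,y^\circ+a\zeta)\le2D(\cdot,y^\circ)+a^2\varsigma$. The point $y'$ is a convex combination of $y$ and $y^\circ+\zeta/\chi$, and
$$(1+\chi)\operatorname{res}(x,y')=\widehat{\operatorname{res}}(x,y)-e+\chi\operatorname{res}(x,y^\circ).$$
Convexity of $D$ in its second argument now gives
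$$\operatorname{Gap}(x,y')\le3\widehat{\operatorname{Gap}}(x,y)+2\chi\operatorname{Gap}(x,y^\circ)+O(\varsigma/\chi).$$
By (5), $\operatorname{Gap}(x,y^\circ)\le\operatorname{Gap}(x,y')+\operatorname{def}(y^\circ)$. Rearranging proves the second claim.

For the first, $y''=(y^*+\chi y^\circ)/(1+\chi)-\zeta$ is a convex combination of $y^*$ and $y^\circ-\frac{1+\chi}\chi\zeta$. The same calculation gives
$$\hat{\mathcal E}\le\widehat{\operatorname{Gap}}(0,y'')\le3\mathcal E+2\chi\big(\mathcal E+\operatorname{def}(y^\circ)\big)+O(\varsigma/\chi).\qquad∎$$

### 4.2 Estimators for the Gradient

Increase $N$ to a large constant if necessary, and set
$$\beta=N^{\eta/42},\qquad\alpha=\beta^{-10},\qquad T=\lceil40\beta\ln\beta\rceil,\qquad J=\lceil84/\eta\rceil+23 .$$
The solver is recursive, with constant depth $J$. We take $\beta$ large compared with all hidden constants. A call at depth $j$ on $(B,u,g)$ will meet three *entry conditions*.

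- **(E1)** $B=AC$, where $C$ is a product of $j$ symmetric matrices, each with one eigenvalue $\beta^{-1/2}$ and all others $\beta^{-1}$. Also $u=u^{\rm root}+A\bar x$ for a stored $\bar x$. A point $x$ of the call corresponds to the root point $\bar x+Cx$.
- **(E2)** $\mathcal E=O(E)$, and any $x$ with $P(x)=O(\mathcal E)$ corresponds to a point where the root objective is $O(E)$.
- **(E3)** Stored weights satisfy $w_i=(1\pm O(\alpha))\phi_i''(u_i)$ for all $i$.

A row of $B$ or an entry of $u$ costs $O(d)$ time. Each call keeps a growing set $S$ of *marked* rows, initially empty. Let $W$ be diagonal, with entries $w_i$ outside $S$ and zero on $S$. Put
$$X=W^{1/2}B,\qquad H=X^\top X,\qquad\sigma_i=X_i(H+I)^{-1}X_i^\top,\qquad\mathcal T_j=d\big(1+\beta^{-j}\sqrt{dK}\big).$$
By (4), (E2) and (E3), we have $\|W^{1/2}A\|_F^2=O(K)$. All calls share one copy of the following data structure, which holds the rows of $W^{1/2}A$. We query $X$ by first applying $C$.

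**Lemma 4.5.** *An $n\times d$ matrix $Y$ can be stored in time $\tilde O(nd)$, with row replacements in time $\tilde O(d)$. Given $Z$ with $\tilde O(1)$ columns, put $\pi_i=\|Y_iZ\|^2$. We can*

- *list $\{i:\pi_i>1\}$ in time $\tilde O(d+d\sum_i\min\{1,\pi_i\})$;*
- *draw independent counts $n_i\sim\mathrm{Poisson}(\pi_i)$ in time $\tilde O(d+d\sum_i\pi_i)$.*

*This holds with high probability over polynomially many adaptive operations.*

**Lemma 4.6.** *Under the entry conditions, $\sum_i\sigma_i=O(\mathcal T_j/d)$. With high probability, in time $\tilde O(\beta^{20}\mathcal T_j)$, we can compute*

- *$Z$ with $\tilde O(1)$ columns and $\sigma_i\le\|X_iZ\|^2=O(\sigma_i)$ for all $i$;*
- *$x$ with $\|x-x^\sharp\|_{H+I}=O(\alpha)\|x^\sharp\|_{H+I}$, where $x^\sharp=-(H+I)^{-1}g$.*

Both lemmas are proved in the appendix.

To *estimate the gradient* at $x$, first mark every row with $|X_ix|>\alpha$. For the resulting $X$, draw Poisson counts with rates $\pi_i=\Gamma(\|X_iZ\|^2+(X_ix)^2)$, where $\Gamma=\tilde O(\alpha^{-2})$ is large enough for Theorem 2.2. With $\tilde H=\sum_i(n_i/\pi_i)X_i^\top X_i$, return
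$$\hat g=g+x+\tilde Hx+\sum_{i\in S}B_i^\top\big(\phi_i'(u_i+B_ix)-\phi_i'(u_i)\big).$$

**Lemma 4.7.** *If $P(x)\le3\mathcal E$, the estimator marks $O(\beta^{20}\mathcal E)$ rows and takes time $\tilde O(\beta^{20}(\mathcal T_j+d\mathcal E)+d|S|)$. With high probability, $\hat g-\nabla P(x)=B^\top\zeta+e$, where $\zeta$ vanishes on $S$ and*
$$|\zeta_i|=O(\alpha)\sqrt{w_i},\qquad\sum_i\zeta_i^2/w_i+\|e\|^2=O(\alpha^2\mathcal E).$$

*Proof.* Fact 4.3 bounds the number of new marks and the cost of finding them. After marking, it also gives $\|x\|_{H+I}^2=O(\mathcal E)$. The time bound follows.

Put $e=(H+I)^{-1}(\tilde H-H)x$, so that
$$(\tilde H-H)x=B^\top(W^{1/2}Xe)+e .$$
Theorem 2.2 with $Y_i=(H+I)^{-1/2}X_i^\top X_i(H+I)^{-1/2}$ gives $\|e\|_{H+I}\le\alpha\|x\|_{H+I}$.

Next let $\Pi=X(H+I)^{-1}X^\top$. Then
$$X_le=\sum_i(n_i/\pi_i-1)\,\Pi_{li}X_ix .$$
We have $|\Pi_{li}X_ix|\le\sqrt{\sigma_i}\,|X_ix|\le\pi_i/\Gamma$. Also $\sum_i(\Pi_{li}X_ix)^2/\pi_i\le\sum_i\Pi_{li}^2/\Gamma\le1/\Gamma$. The scalar case of Theorem 2.2 gives $|X_le|\le\alpha$ for every $l$. So $W^{1/2}Xe$ meets both bounds.

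The remaining error comes from replacing $\phi_i'(u_i+B_ix)-\phi_i'(u_i)$ by $w_iB_ix$ on unmarked rows. By Fact 4.2 it is $O(\alpha)\sqrt{w_i}\,|X_ix|$ in coordinate $i$, which also meets both bounds. ∎

### 4.3 Algorithm

**Algorithm 2: Solve$_j(B,u,g)$**

1. Set $S=\emptyset$ and compute the approximate Newton step $x$ of Lemma 4.6. If $-\langle g,x\rangle\le\alpha^2$ or $j=J$, return $(x,\emptyset)$.
2. Set $x_0=z_0=0$ and $h=1/(4\beta)$.
3. For $t=0,\dots,T-1$:
   - Let $v_t$ be a unit vector parallel to $z_t-x_t$, arbitrary if this is zero. Put $\Lambda_t=(\beta^2-1)I-(\beta^2-\beta)v_tv_t^\top$ and $C_t=(I+\Lambda_t)^{-1/2}$.
   - Starting from $x=x_t$, perform the following *refinement* seven times.
     - Estimate the gradient at $x$, obtaining $\hat g$.
     - Store the weight $\phi_i''(u_i+B_ix)$ for each $i\in S$.
     - Call $(x',S')=\mathrm{Solve}_{j+1}\big(BC_t,\;u+Bx,\;C_t(\hat g+\Lambda_t(x-x_t))\big)$.
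     - Set $x\leftarrow x+C_tx'$ and $S\leftarrow S\cup S'$. Zero the stored weights on $S$.
   - Set $x_{t+1}=x$ and $z_{t+1}=(1-h)z_t+hx_t-2h\Lambda_t(x_t-x_{t+1})$.
4. Restore the weights found on entry and return $(x_T,S)$.

**Lemma 4.8.** *Suppose a call meets the entry conditions. With high probability, so do all calls below it, and the energies of its children sum to $O(\mathcal E)$. If it has children, then $\mathcal E=\Omega(\alpha^2)$. For its output $(x,S)$ there is $y$ with $\operatorname{Gap}(x,y)\le\mathcal E/\beta$ and*
$$|y_i-\phi_i'(u_i)|=O(\alpha)\sqrt{w_i}\qquad\text{for }i\notin S.\tag{6}$$

*Proof of Theorem 4.1.* Initialize exact weights in time $\tilde O(nd)$ and call $\mathrm{Solve}_0$. Accuracy follows from Lemma 4.8 and (5).

Since $J$ is constant, the energies at each depth sum to $O(E)$. So $O(\beta^{20}E)$ calls have children, and there are $\tilde O(\beta^{21}E)$ calls in all. The number at depth $j$ is also at most $(7T)^j=\tilde O(\beta^j)$.

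By Lemmas 4.6 and 4.7, the work of one call at depth $j$, excluding its children, is
$$\tilde O\Big(\beta^{21}d\big(1+\mathcal E+\beta^{-j}\sqrt{dK}\big)+\beta d|S|\Big).$$
The whole run creates $\tilde O(\beta^{21}E)$ marks, and each is passed to at most $J$ ancestors. Summing over the calls gives $\tilde O(\beta^{42}dE+\beta^{21}d\sqrt{dK})$. ∎

*Proof of Lemma 4.8.* We use downward induction on the depth.

*The Newton step*: Let $\Delta=\|x^\sharp\|_{H+I}$. Put $\varrho=\alpha$ if $j<J$, and $\varrho=\beta\sqrt E$ if $j=J$. In both cases, $\|z\|_{H+I}\le\varrho$ implies $\|Xz\|_\infty\le\alpha$. For $j=J$ this holds because $\|X\|^2=O(K\beta^{-J})$ and $\beta^J\ge KE\beta^{23}$.

For such $z$, Fact 4.2 gives $P(z)\le\langle g,z\rangle+\|z\|_{H+I}^2$. Taking $z=\frac12\min\{1,\varrho/\Delta\}x^\sharp$ shows that
$$\mathcal E\ge\tfrac14\min\{\Delta,\varrho\}^2 .$$
The quantity tested in step 1 is $(1\pm O(\alpha))\Delta^2$. So a call that continues has $\mathcal E=\Omega(\alpha^2)$.

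A call that returns has $\Delta\le2\varrho$, by the test if $j<J$ and by $\mathcal E=O(E)$ if $j=J$. Take $y=\nabla\Phi(u)+WBx^\sharp$. Then (6) holds and $\operatorname{res}(x,y)=x-x^\sharp$. Also
$$y_i-\phi_i'(u_i+B_ix)=w_iB_i(x^\sharp-x)\pm O(\alpha)w_i|B_ix| .$$
Now $D(u+Bx,y)$ is the Bregman divergence of $\Phi^*$ between $y$ and $\nabla\Phi(u+Bx)$. Fact 4.2 therefore gives $\operatorname{Gap}(x,y)=O(\alpha^2\Delta^2)\le\mathcal E/\beta$.

*Refinements*: Suppose the call continues. Put $\tau=\mathcal E\beta^{-6}$, $\mathcal E_t=P(x_t)-\min P$, and
$$Q_t(x)=P(x)+\tfrac12\|x-x_t\|_{\Lambda_t}^2 .$$
The function $x'\mapsto Q_t(x+C_tx')-Q_t(x)$ is an instance. Written in the coordinates of $P$, its gap is
$$\operatorname{Gap}_t(x,y)=D(u+Bx,y)+\tfrac12\big\|C_t\big(\operatorname{res}(x,y)+\Lambda_t(x-x_t)\big)\big\|^2 .$$
The child receives this instance with its gradient perturbed by $(BC_t)^\top\zeta+C_te$.

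Let $q=Q_t(x)-\min Q_t$. We maintain two invariants.

- $\mathcal E_t\le2\mathcal E$ and $q\le2\mathcal E$. These imply $P(x)\le P(x_t)+q\le3\mathcal E$.
- After the first refinement of the call, some $y^\circ$ satisfies (6) for the current $S$ and has $\operatorname{Gap}_t(x,y^\circ)=O(\beta^2\mathcal E)$.

Take $\chi=\beta^{-9}$. By Lemma 4.7, for $|a|\le2/\chi$ the coordinate $y_i^\circ+a\zeta_i$ of an unmarked row is within $O(1/\beta)\sqrt{w_i}$ of $\phi_i'(u_i)$. By Fact 4.2, Lemma 4.4 applies with $\varsigma=O(\alpha^2\mathcal E)$ and $\xi=O(\tau/\beta)$. So the child has energy $O(q+\tau/\beta)$.

The child meets (E1) by construction. It meets (E3) because unmarked rows have $|X_ix|\le\alpha$. For (E2), take a point whose value for the child is $O(\hat{\mathcal E})$. Apply Lemma 4.4 with $y$ the child's dual optimum. The corresponding point has $Q_t-\min Q_t=O(\mathcal E)$, hence $P=O(\mathcal E)$, and (E2) of the parent applies.

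By induction, the child has a certificate $y$. Replace $y^\circ$ by $(y+\zeta+\chi y^\circ)/(1+\chi)$. Lemma 4.4 shows that after the refinement,
$$\operatorname{Gap}_t(x,y^\circ)=O\big((q+\tau)/\beta\big),\tag{7}$$
where $q$ is the value before it. Outside $S\cup S'$, the vector $y+\zeta$ satisfies (6). The new $y^\circ$ is a convex combination of this vector and the old $y^\circ$. So (6) persists, and its constant does not grow with $t$.

In the first refinement of the call, $x=0$ and the estimate is exact. There we simply take $y^\circ=y$.

By (5) and (7), seven refinements give $\operatorname{Gap}_t(x_{t+1},y^\circ)\le\tau$. Consequently,
$$P(x_{t+1})+\tfrac12\|x_{t+1}-x_t\|_{\Lambda_t}^2\le\min Q_t+\tau\le P(x_t)+\tau.\tag{8}$$
Thus $\mathcal E_{t+1}\le\mathcal E+T\tau\le2\mathcal E$. Since $\|C_t^{-1}\|\le\beta$ and $\|\Lambda_t\|\le\beta^2$, we also get
$$\operatorname{Gap}(x_{t+1},y^\circ)=O\big(\beta^2(\mathcal E_t+\tau)\big).\tag{9}$$
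The left side bounds $\operatorname{Gap}_{t+1}(x_{t+1},y^\circ)$, and step $t+1$ starts with $q\le\mathcal E_{t+1}$. So both invariants pass to the next step.

By (8), step $t$ starts with $q\le\mathcal E_t-\mathcal E_{t+1}+\tau$. The energies of the children therefore sum to $O(\mathcal E+T\tau)=O(\mathcal E)$.

*Convergence*: Let $x^\dagger$ minimize $P$ and let $\tilde x$ minimize $Q_t$. Put
$$p=\nabla P(\tilde x)=\Lambda_t(x_t-\tilde x),\qquad\Delta_t=p^\top\Lambda_t^{-1}p .$$
Then $\min Q_t=P(\tilde x)+\Delta_t/2$, and
$$\|x_t-\tilde x\|^2\le\Delta_t,\qquad\|p\|^2\le\beta^2\Delta_t,\qquad\langle p,v_t\rangle^2\le\beta\Delta_t .$$
Apply strong convexity of $P$ at $\tilde x$ to the points $x_t$ and $x^\dagger$. Together with (8) and $\frac12\|x^\dagger-\tilde x\|^2\ge\frac14\|x^\dagger-x_t\|^2-\Delta_t/2$, this gives
$$\tfrac12\Delta_t\le\mathcal E_t-\mathcal E_{t+1}+\tau,\qquad\mathcal E_{t+1}-\tau\le\langle p,x_t-x^\dagger\rangle-\tfrac14\|x_t-x^\dagger\|^2.\tag{10}$$

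Let $\tilde z=(1-h)z_t+hx_t-2hp$. Expanding the square,
$$\begin{aligned}\tfrac14\|\tilde z-x^\dagger\|^2={}&\tfrac{1-h}4\|z_t-x^\dagger\|^2-h\Big(\langle p,x_t-x^\dagger\rangle-\tfrac14\|x_t-x^\dagger\|^2\Big)\\&-h(1-h)\Big(\langle p,z_t-x_t\rangle+\tfrac14\|z_t-x_t\|^2\Big)+h^2\|p\|^2 .\end{aligned}$$
Since $z_t-x_t$ is parallel to $v_t$, the second line is at most $h\langle p,v_t\rangle^2+h^2\|p\|^2\le\Delta_t/2$. Define $\Psi_t=\mathcal E_t+\frac{1-h}4\|z_t-x^\dagger\|^2$. By (10),
$$(1+h)\mathcal E_{t+1}+\tfrac14\|\tilde z-x^\dagger\|^2\le\Psi_t+2\tau .$$
Strong convexity of $Q_t$ gives $\|x_{t+1}-\tilde x\|_{\Lambda_t}^2\le2\tau$, so $\|z_{t+1}-\tilde z\|^2\le\tau$. Hence $\|z_{t+1}-x^\dagger\|^2\le(1+h/2)\|\tilde z-x^\dagger\|^2+O(\beta\tau)$, and
$$\Psi_{t+1}\le(1-h/2)\Psi_t+O(\beta\tau).$$
As $\Psi_0\le2\mathcal E$, the choice of $T$ gives $\mathcal E_{T-1}=O(\beta^2\tau)$. By (9), $\operatorname{Gap}(x_T,y^\circ)=O(\mathcal E/\beta^2)\le\mathcal E/\beta$. ∎

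## A Remaining Proofs

### A.1 Proof of Lemma 4.5

Place the rows at the leaves of a binary tree of height $h=O(\log n)$. Give row $i$ an independent vector $\gamma_i\sim\mathcal N(0,I_k/k)$, where $k=\tilde O(1)$. Node $v$ stores $\sum_{i\in v}\gamma_iY_i$. This gives the initialization and update times.

Multiplying the matrix at $v$ by $Z$ and taking the squared Frobenius norm costs $\tilde O(d)$. It gives an estimate $\tilde\pi_v$ of $\pi_v=\sum_{i\in v}\pi_i$. For fixed $Y$ and $Z$, all estimates are within a factor $1\pm1/(10h)$ with high probability, by the Johnson–Lindenstrauss lemma.

*Listing*: Descend into the nodes with $\tilde\pi_v>1/2$ and check the leaves exactly. Each such node has $\sum_{i\in v}\min\{1,\pi_i\}\ge1/3$, which bounds their number at each height.

*Sampling*: Make $\mathrm{Poisson}(2\tilde\pi_{\rm root})$ independent descents, choosing children in proportion to their estimates. A descent reaches $i$ with a known probability $p_i\ge\pi_i/(2\tilde\pi_{\rm root})$. Accept it with probability $\pi_i/(2\tilde\pi_{\rm root}p_i)$. The accepted counts are exactly independent $\mathrm{Poisson}(\pi_i)$ variables.

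*Adaptivity*: Consider an ideal run that answers every query from the exact law, without using the $\gamma_i$. Its queries are independent of the $\gamma_i$, so with high probability all estimates along it are accurate. The real run can be coupled to agree with it until the first inaccurate estimate. ∎

### A.2 Proof of Lemma 4.6

We combine the leverage estimates of [SS11] with the decreasing regularization of [LMP13, KLM+14]. Put $K_j=K\beta^{-2j}$ and $k_j=1+\min\{d,K_j\}$. Note that $d(k_j+\sqrt{k_jK_j})=O(\mathcal T_j)$.

By (E1), $C-\beta^{-j}I$ has rank at most $j$, and $\|\beta^{-j}C^{-1}\|\le1$. So $X$ is the sum of a matrix of rank at most $j$ and one of squared Frobenius norm $O(K_j)$. Hence for every $\rho\ge1$, the scores $\sigma_i^\rho=X_i(H+\rho I)^{-1}X_i^\top$ sum to $O(k_j)$.

Say that a reweighted row sample $\tilde X$ has *error $a$ at $\rho$* if
$$-a(H+\rho I)\preceq\tilde X^\top\tilde X-H\preceq a(H+\rho I).$$

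*Solving with a sample*: Suppose $\tilde X$ has $k$ rows and error at most $1/2$ at $\rho$. Let $Y=\beta^{-j}\tilde XC^{-1}$. Then $Y^\top Y\preceq2\beta^{-2j}A^\top WA+\rho I$. Taking the trace on the row space of $Y$ gives $\|Y\|_F^2=O(K_j+k\rho)$.

The matrix $\tilde X^\top\tilde X-Y^\top Y$ has an explicit factorization of rank at most $2j$. By the Woodbury identity, a system in $\tilde X^\top\tilde X+\rho I$ reduces to $O(1)$ systems in $Y^\top Y+\rho I$. Both matrices lie between $I$ and $N^{O(1)}I$, so inverse polynomial accuracy suffices throughout. By Theorem 2.3, the cost is $\tilde O(d(1+k+\sqrt{kK_j}))$.

*Estimating scores*: Given such a sample, let $\Xi$ be a normalized Gaussian matrix with $\tilde O(1)$ columns, and compute
$$Z=(\tilde X^\top\tilde X+\rho I)^{-1}\big[\tilde X^\top,\ \sqrt\rho\,I\big]\,\Xi .$$
With high probability, $\|X_iZ\|^2=\Theta(\sigma_i^\rho)$ for all $i$. Scale $Z$ by a constant to make these overestimates. By Theorem 2.2, Poisson sampling at rates $\tilde O(a^{-2})\|X_iZ\|^2$ gives $\tilde O(a^{-2}k_j)$ rows with error $a$ at $\rho$.

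*Decreasing $\rho$*: Since $\|X\|^2=O(K)$, the empty sample has error $1/2$ at the first power of two above $N^2$. Resampling gives error $1/4$ at $\rho$, and hence error $1/2$ at $\rho/2$. After $O(\log N)$ rounds we obtain $Z$ for $\rho=1$.

Finally, sample once with $a=\alpha$ and solve $(\tilde X^\top\tilde X+I)x=-g$. This gives the required Newton step, in total time $\tilde O(\alpha^{-2}\mathcal T_j)$. ∎
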